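# On the amount of Gibbs sampling needed by sequential imputation for nonparametric normal mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Dirichlet process location mixture of univariate normals, whose base distribution has a bounded density and finite moments, with data generated by the model. We study particle methods that follow a preassigned schedule of about $s^\beta$ single-site Gibbs updates per observation at sample size $s$, where $0\le\beta<1$. With polynomially many particles, any proposals, and resampling whenever the sample size doubles, the log marginal likelihood is underestimated by at least $n^{1-\beta-o(1)}$ for infinitely many $n$. One particle attains this exponent, after a small change to the imputation and the scan. With no condition on resampling, the error is at least $n^{(1-\beta)/(2-\beta)-o(1)}$ with probability tending to one.

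*Key words and phrases*: Dirichlet process, sequential imputation, resample-move, deconvolution.

## 1 Introduction.

There are two classical ways to compute the posterior of a Dirichlet process mixture. Gibbs samplers (Escobar, 1994; MacEachern, 1994) revisit the latent parameters repeatedly. Sequential imputation (Kong, Liu and Wong, 1994; Liu, 1996) draws each parameter once, when its observation arrives, and corrects by importance weights. With resampling it becomes a particle filter.

Petrone, Roberts and Rosenthal (1998), having proved the Gibbs samplers uniformly ergodic for bounded kernels, pointed to the difficulty of comparing the two methods. They also recalled Liu's suggestion that each could assist the other. Such hybrids are now standard (MacEachern, Clyde and Liu, 1999; Gilks and Berzuini, 2001). How much Gibbs sampling do they need, and can extra particles replace it?

Earlier work bears on this only indirectly. Chopin et al. (2010) found severe errors in particle estimates of the marginal likelihood of finite mixtures. Watanabe, Choudhury and Hess (2026) found numerically that full Gibbs sweeps help in a Dirichlet process model. General complexity bounds (e.g. Le Fay, Chopin and Vihola, 2026) take the mixing rate of the moves as an input. Golowich et al. (2026) construct targets for which filters without lookahead need order $\log n/\log\log n$ particles. We know of no result relating the number of Gibbs updates to the accuracy of these hybrids in a nonparametric mixture.

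In this paper we find the exact exponent for univariate normal location mixtures. We assume that the data come from the model, and that the base distribution has a bounded density and all moments. Allow polynomially many particles, each receiving $O(s^{1+\beta})$ prescheduled single-site updates by sample size $s$, with $0\le\beta<1$ (Section 2). Let $\Delta_n$ be the amount by which the log marginal likelihood is underestimated. We prove the following (Section 3).

- Every such method has $\Delta_n\ge n^{(1-\beta)/(2-\beta)-o(1)}$ with probability tending to one (Theorem 1).
- If it runs indefinitely and resamples whenever the sample size doubles, then $\Delta_n\ge n^{1-\beta-o(1)}$ infinitely often (Theorem 2). With the usual imputation rule, the Kullback–Leibler risk of its density estimate is then not $O(n^{-\beta-\delta})$ for any $\delta>0$.
- One particle, in which a sparse set of observations is encouraged to start new clusters and is then left alone, has $\Delta_n\le O(n^{1-\beta}\log^4n)$ (Theorem 3).

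Among these resampling methods, therefore, the Gibbs budget alone sets the best exponent, and polynomially many particles do no better than one. Without Gibbs moves, the usual filter attains no polynomial rate at all. Section 4 applies the results to familiar algorithms.

## 2 The particle systems.

Let $G\sim\mathcal D(MG_0)$, let $\theta_1,\theta_2,\dots$ be i.i.d. from $G$, and let $X_i\sim N(\theta_i,1)$ independently. **Throughout, $M>0$ is fixed, $G_0$ has a bounded density $g_0$ and finite moments of all orders, and the data are generated by this model.**

Write $\varphi$ for the standard normal density. For a measure $H$, put
$$H\psi=\int\psi\,dH,\qquad \mu_j(H)=\int\theta^j\,dH,\qquad f_H(x)=\int\varphi(x-\theta)\,dH(\theta).$$
Let $Z_s$ be the marginal density of $X_{1:s}=(X_1,\dots,X_s)$, evaluated at the data. The *configuration* of $\theta_{1:s}$ is the partition of $\{1,\dots,s\}$ into clusters of equal values.

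**Imputation.** Given $\theta_{1:s}$, the next parameter has law $U_s=(MG_0+\sum_{i\le s}\delta_{\theta_i})/(M+s)$, and the next observation has density $\hat f_s=f_{U_s}$. The *usual rule* draws $\theta_{s+1}$ from
$$q_s(d\theta)=\varphi(X_{s+1}-\theta)\,U_s(d\theta)\big/\hat f_s(X_{s+1})$$
and multiplies the weight by $\hat f_s(X_{s+1})$. Another proposal $q'$ requires the further factor $dq_s/dq'$.

**Moves.** A *Gibbs step* generates a variable $Y$ from $(\theta_{1:s},X_{1:s})$ by a fixed Markov kernel, and then redraws $\theta_{1:s}$ from its conditional law given $Y$ under the model. We require that $Y$ determine the data, an index $i$, and the configuration of the indices other than $i$. A *refresh* is any posterior-invariant move that leaves the configuration unchanged.

Taking $Y=(X_{1:s},i,\theta_{-i})$ gives an update of Algorithm A of Petrone, Roberts and Rosenthal (1998). Their Algorithm B consists of Gibbs steps and refreshes. An update of the collapsed sampler is also a Gibbs step.

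Stage $s$ consists of imputing $\theta_s$ and then applying a finite sequence of moves, fixed in advance. Let $u_s$ be the number of Gibbs steps among them. The schedule has *budget exponent* $\beta\in[0,1)$ if, for a constant $B$,
$$u_1+\dots+u_s\le Bs^{1+\beta}\quad\text{for all }s.\tag{1}$$
Refreshes are free. A random schedule that is independent of everything else is handled by conditioning on it.

**The reference chain.** At each stage $s$, draw $\theta_s$ from $U_{s-1}$, draw $X_s$ from $N(\theta_s,1)$, and apply the scheduled moves. Call the law of this Markov chain $\mathbf P^*$. After every step, $(\theta_{1:s},X_{1:s})$ has its law under the model. A *history* of length $s$ lists the configurations at the ends of stages $1,\dots,s$.

**Particle systems.** A particle system holds, at each stage $s\le n$, at most $N$ histories with nonnegative weights. For a set $A$ of pairs (history, data), let $\hat Z_s(A)$ be the total weight of the particles in $A$. We require three properties.

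1. Stage $s$ is computed from $X_{1:s}$ and from random numbers independent of $G$ and the data.
2. Each history held at stage $s+1$ extends one held at stage $s$.
3. The weights are unbiased: $\mathbf E[\hat Z_s(A)\mid X_{1:s}]=Z_s\,\mathbf P^*(A\mid X_{1:s})$.

These hold for any correctly weighted proposals and any conditionally unbiased resampling, adaptive or not. They also hold when the cluster values are integrated out.

The total weight $\hat Z_s$ is the usual estimate of $Z_s$, and we study
$$\Delta_s=\log(Z_s/\hat Z_s).$$
The system and its schedule may depend on $n$, with $B$ fixed. We call the system *horizon-free* if one run serves all $n$ and stage $s$ has at most $Cs^C$ particles, for some constant $C$.

## 3 Results.

The lower bounds rest on a consequence of property 3:
$$\mathbf E\big[\hat Z_s(A)/Z_s\big]=\mathbf P^*(A).\tag{2}$$
Under $\mathbf P^*$, it is extremely unlikely that the imputed mixing distribution moves quickly or ends up fitting the data badly. A particle of appreciable weight must therefore descend from one that was close to $G$ much earlier. We show that the early data cannot locate $G$ so well, even with $N$ guesses.

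Put $L=\log n$, $\ell=L/\log L$ and $T=8\sqrt L$. Thus $L^\ell=n$, while $C^\ell=n^{o(1)}$ for each constant $C$. Constants may change from line to line, $n$ is large, and "w.h.p." means with probability tending to one.

Write $G=\sum_kw_k\delta_{\xi_k}$ in stick-breaking form (Sethuraman, 1994), so that the $\xi_k$ are i.i.d. from $G_0$ and independent of the weights. Almost surely there is a finite $C$ such that, for all $k\le m$,
$$e^{-Ck}\le w_k\le Ce^{-k/C},\qquad \prod_{l\le m,\,l\ne k}|\xi_k-\xi_l|\ge e^{-Cm},\qquad\text{and}\quad \max_{k\le m}|\xi_k|\le m^{o(1)}.\tag{3}$$
The first bound follows from the strong law. The others follow from Markov's inequality and the Borel–Cantelli lemma, since $\sup_x\mathbf E|x-\xi_1|^{-1/2}<\infty$ and $G_0$ has all moments.

Summing over the atoms gives, almost surely, for each $\gamma>0$ and large $n$,
$$\sup_{j\ge1}j^{-\gamma}\Big(\int|\theta|^jdG\Big)^{1/j}<\infty,\qquad G(|\theta|>L^\gamma)\le n^{-100},\qquad \mathbf P(|X_1|>T/2\mid G)\le n^{-7}.\tag{4}$$

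Our first lemma is a version, for lists of guesses, of the slowness of normal deconvolution (Carroll and Hall, 1988). The comparison of mixtures by Hermite expansion is standard; see Wu and Yang (2020).

**Lemma 1** *Fix $0<a<b<1$ and $\delta>0$. Let $t\le n^a$, $m=\lfloor b\ell\rfloor$ and $\log N=o(L\ell)$. Suppose that $N$ vectors in $\mathbf R^m$ are computed from $X_{1:t}$ and independent random numbers. Then w.h.p. none of them is within $n^{-\delta}$ of $(\mu_j(G))_{j\le m}$ in every coordinate.*

**Proof.** Choose $a'\in(a,b)$, and then $\gamma>0$ with $a'(1-2\gamma)>a$ and $\gamma<\delta(b-a')$. Put $m'=\lfloor a'\ell\rfloor$. Let $\mathcal H$ be the set of distributions $H$ with $\int|\theta|^jdH\le(Kj^\gamma)^j$ for all $j\ge1$. Let $E$ be the event that $G\in\mathcal H$ and
$$\prod_{k\le m}w_k\prod_{k<l\le m}|\xi_k-\xi_l|\ge e^{-Km^2}.$$
Given $\varepsilon>0$, (3) and (4) allow us to fix $K$ with $\mathbf P(E)\ge1-\varepsilon$ for all $n$.

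Condition on the weights and on the $\xi_k$ with $k>m$. The map from $(\xi_1,\dots,\xi_m)$ to $(\mu_j(G))_{j\le m}$ has absolute Jacobian equal to $m!$ times the product just displayed. By Bézout's theorem, each point has at most $m!$ preimages with nonzero Jacobian. Hence the law of the moment vector, restricted to $E$, has density at most
$$\|g_0\|_\infty^m\,e^{Km^2}=e^{o(L\ell)}.$$

Next let $H,H'\in\mathcal H$ have their first $m'$ moments within $1/n$ of each other. With $\mathrm{He}_j$ the Hermite polynomials, $f_H/\varphi=\sum_j\mu_j(H)\mathrm{He}_j/j!$. Therefore
$$\int\frac{(f_H-f_{H'})^2}{\varphi}=\sum_j\frac{(\mu_j(H)-\mu_j(H'))^2}{j!}\le\frac e{n^2}+4\sum_{j>m'}(eK^2j^{2\gamma-1})^j\le n^{-a'(1-2\gamma)+o(1)}.$$
On $[-T,T]$, Jensen's inequality gives $f_H/\varphi\ge\exp(x\mu_1(H)-\mu_2(H)/2)\ge n^{-o(1)}$. The integral of $|f_H-f_{H'}|$ outside this interval is at most $n^{-16}$, by Cauchy–Schwarz. So the squared Hellinger distance is $o(1/t)$. The laws of $X_{1:t}$ under $H$ and $H'$ are thus within $o(1)$ in total variation, uniformly over such pairs.

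Divide $\mathbf R^{m'}$ into cubes of side $1/n$. For each cube containing the first $m'$ moments of a member of $\mathcal H$, select one such member. These cubes have total volume at most
$$\prod_{j\le m'}\big(2(Kj^\gamma)^j+2\big)\le e^{(\gamma+o(1))L\ell}.$$
On $E$, replace the data by a sample from the selected member for the cube of $G$. This changes probabilities by $o(1)$. For each fixed cube, the guesses can now be generated independently of $G$. Applying the density bound cube by cube, the probability of a successful guess is at most
$$\varepsilon+o(1)+N\,e^{(\gamma+o(1))L\ell}\,(2n^{-\delta})^{m-m'}.$$
The last factor is $e^{-(\delta(b-a')+o(1))L\ell}$, so the last term tends to zero. $\diamond$

We now attach a mixing distribution to each configuration. Let $y_i=\max(-T,\min(X_i,T))$, and let $\bar y_c$ be the mean of the $y_i$ over cluster $c$. Put
$$\nu_s=\frac1s\sum_c|c|\,\delta_{\bar y_c},$$
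evaluated at the end of stage $s$. Refreshes do not change this measure.

Let $\tau(\theta)$ be the mean of $y_i$ given $\theta_i=\theta$. Let $D_s$ be the number of clusters, let $\theta_c$ be the value of cluster $c$, and put $Q_s=\sum_c|c|(\bar y_c-\tau(\theta_c))^2$.

Under the model, given $\theta_{1:s}$, the variables $V_c=\sqrt{|c|}(\bar y_c-\tau(\theta_c))$ are independent. Each is a centred 1-Lipschitz function of standard normals, so $\mathbf Ee^{V_c^2/4}\le\sqrt2$. Also $\mathbf E2^{D_s}=\prod_{i=0}^{s-1}(1+M/(M+i))\le2(es)^M$. Hence
$$\mathbf P^*(Q_s+D_s>8r)\le2(es)^Me^{-2r}.\tag{5}$$

Write $\|\psi\|=\max(\|\psi\|_\infty,\|\psi'\|_\infty,\|\psi''\|_\infty)$. The next lemma uses the forward and backward martingales of Lyons and Zheng (1988).

**Lemma 2** *Under (1), there is a constant $C$ such that, for $t<t'\le n$ and $L^2\le r\le t$,*
$$\mathbf P^*\Big(|\nu_{t'}\psi-\nu_t\psi|>CL\|\psi\|\sqrt{r/t^{1-\beta}}\Big)\le e^{-r}.$$

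**Proof.** Take $\|\psi\|=1$, and follow $S=\sum_c|c|\psi(\bar y_c)$ and $F=S/s$ through the individual steps. Adding a value $y$ to cluster $c$ changes $S$ by
$$(|c|+1)\,\psi\Big(\bar y_c+\frac{y-\bar y_c}{|c|+1}\Big)-|c|\,\psi(\bar y_c).$$
This is at most $1+2T$ in absolute value. It is also within $2T^2/|c|$ of $\psi(\bar y_c)+\psi'(\bar y_c)(y-\bar y_c)$. Opening a new cluster changes $S$ by at most 1.

*Arrivals.* If observation $s+1$ changes $S$ by $\sigma$, it changes $F$ by $(\sigma-F)/(s+1)$, which is $O(T/s)$. It joins $c$ with probability $|c|/(M+s)$, and then $y_{s+1}$ has mean $\tau(\theta_c)$. By Cauchy–Schwarz, the conditional mean change in $F$ is at most
$$\frac1s\Big(\sqrt{Q_s/s}+\frac{2T^2D_s+2M}{s}\Big)$$
in absolute value. By (5), these drifts sum over $t\le s<t'$ to at most $CL\sqrt{r/t}$, except with probability $e^{-r}/4$. The centred changes form a martingale.

*Gibbs steps.* Let $F^-$ and $F^+$ be the values before and after a step with auxiliary variable $Y$. They have the same conditional law given $Y$, with mean $e(Y)$, say. Write
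$$F^+-F^-=[F^+-e(Y)]-[F^--e(Y)].$$
By the Markov property, the first bracket has mean zero given $Y$ and the past. The second has mean zero given $Y$ and the future. So the first brackets are martingale differences, and the second are martingale differences in reversed time. Since $Y$ fixes the data and all allocations but one, both are bounded by $2(1+2T)/s$.

For each of these three martingales, the squared bounds on the increments sum to at most
$$CT^2\sum_{s\ge t}(1+u_s)/s^2\le CLt^{\beta-1},$$
by (1) applied on dyadic blocks. Azuma's inequality completes the proof. $\diamond$

Fix a smooth $\chi:\mathbf R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Given $\gamma>0$, put $\psi_j(\theta)=\theta^j\chi(\theta/L^\gamma)$. Then $\|\psi_j\|\le n^{\gamma+o(1)}$ for $j\le\ell$.

**Lemma 3** *Fix $\rho\in(0,1)$, $0<b<1-\rho$ and $0<\gamma<(1-\rho)/2$. There exist $\delta>0$ and sets $A_n$ of pairs (configuration, data), with $\mathbf P^*(A_n)\le e^{-n^\rho}$, having the following property. W.h.p. $(G,X_{1:n})$ is such that every configuration outside $A_n$ satisfies*
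$$\max_{j\le b\ell}|\nu_n\psi_j-\mu_j(G)|\le n^{-\delta}.$$

**Proof.** Choose $b'\in(b,1-\rho)$ and an even integer $q=b'\ell+O(1)$. Put $\kappa=\gamma(b'-b)/2$ and $\eta=n^{(\rho-1)/2}$. For $j\le q$ let
$$h_j=\mathrm{He}_j\,1_{[-T,T]},\qquad \hat\mu_j=\frac1n\sum_{i\le n}h_j(X_i).$$
Recall that $\mathrm{He}_j(x)=\mathbf E(x+\mathrm i\zeta)^j$ and $\mathbf E\,\mathrm{He}_j(\theta+\zeta)=\theta^j$, with $\zeta$ standard normal. Minkowski's inequality and Cauchy–Schwarz then give
$$|h_j|\le(2T)^j,\qquad |\mathbf Eh_j(\theta+\zeta)-\theta^j|\le(2T)^jn^{-4}\quad\text{for }|\theta|\le T/2.\tag{6}$$
Note that $(2T)^q=n^{b'/2+o(1)}$.

Call the data *regular* if $\max_i|X_i|\le T/2$ and $\hat\mu_q\le n^\kappa$. By (4), (6) and Chebyshev's inequality given $G$, w.h.p. the data are regular and
$$\max_{j\le q}|\hat\mu_j-\mu_j(G)|\le n^{(b'-1)/2+o(1)}.$$
Let $A_n$ be the set where the data are regular but $|\nu_n\psi_j-\hat\mu_j|>n^{-\delta}/2$ for some $j\le b\ell$. It remains to bound $\mathbf P^*(A_n)$ for small $\delta$.

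Let $H$ be the empirical distribution of $\theta_{1:n}$ in the reference chain, and let $H^\circ$ be its restriction to $[-T/2,T/2]$. Given $\theta_{1:n}$ with $H(|\theta|>T/2)>\eta$, the data are regular with probability at most $2^{-n\eta}$. Combine this with Hoeffding's inequality, (5) and (6). Outside an event of probability $e^{-n^\rho}$, regularity implies
$$H(|\theta|>T/2)\le\eta,\qquad Q_n\le8n^\rho,\qquad \max_{j\le q}|\hat\mu_j-\mu_j(H^\circ)|\le C(2T)^q\eta=n^{(b'+\rho-1)/2+o(1)}.$$
In particular $\mu_q(H^\circ)\le2n^\kappa$. Since $q$ is even, for $j\le b\ell$ we obtain
$$|\mu_j(H^\circ)-H\psi_j|\le L^{\gamma(j-q)}\mu_q(H^\circ)\le n^{-\kappa+o(1)}.$$
Finally, $|\tau(\theta)-\theta|\le n^{-8}$ for $|\theta|\le T/2$, so
$$|H\psi_j-\nu_n\psi_j|\le\|\psi_j\|\big(\sqrt{Q_n/n}+n^{-8}+2\eta\big)\le n^{\gamma+(\rho-1)/2+o(1)}.$$
All three exponents are negative, so a small enough $\delta$ works. $\diamond$

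The first theorem makes no assumption about resampling, and allows the system to be tuned to $n$.

**Theorem 1** *Consider any particle system with budget exponent $\beta\in[0,1)$ and $\log N=o(\log^2n/\log\log n)$. For every $0<\rho<(1-\beta)/(2-\beta)$,*
$$\mathbf P\big(\hat Z_n\le e^{-n^\rho}Z_n\big)\to1.$$

**Proof.** Choose $\rho'>\rho$ and $a,b$ with $\rho'/(1-\beta)<a<b<1-\rho'$. Take $0<\gamma<(a(1-\beta)-\rho')/2$ and $t=\lfloor n^a\rfloor$.

Let $A_n$ be the set from Lemma 3, with $\rho'$ in place of $\rho$. Let $A$ be its union with the set of histories for which $\max_{j\le b\ell}|\nu_n\psi_j-\nu_t\psi_j|>n^{-\delta}$. For small $\delta$, Lemma 2 with $r=n^{\rho'}$ gives $\mathbf P^*(A)\le(\ell+1)e^{-n^{\rho'}}$. By (2) and Markov's inequality, w.h.p. $\hat Z_n(A)\le e^{-n^\rho}Z_n$.

On the event of Lemma 3, a particle outside $A$ has an ancestor at stage $t$ with
$$\max_{j\le b\ell}|\nu_t\psi_j-\mu_j(G)|\le2n^{-\delta}.$$
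By Lemma 1, w.h.p. there is no such ancestor. Hence w.h.p. $\hat Z_n=\hat Z_n(A)$. $\diamond$

Resampling discards particles that have done badly so far. This lets us apply the argument at every scale, and gives a larger exponent.

**Theorem 2** *In the setting of Theorem 1, suppose that the weights are equal at each stage that is a power of two. Fix $0<\rho<1-\beta$ and $0<a<1-\rho$. Then w.h.p. there is a power of two $s\in[n^a,n]$ with $\Delta_s>s^\rho$. In particular, a horizon-free system of this kind satisfies*
$$\limsup_{n\to\infty}\frac{\log\max(\Delta_n,1)}{\log n}\ge1-\beta\quad\text{almost surely.}\tag{7}$$

**Proof.** After increasing $a$ slightly, we may assume that $n$ is a power of two. Choose $\rho'\in(\rho,1-\beta)$ and $b$ with $a<b<1-\rho'$, and take $0<\gamma<a(1-\beta-\rho')/2$. Let $t$ be the largest power of two not exceeding $n^a$.

For each power of two $s\in(t,n]$, let $E_s$ be the set of histories of length $s$ for which
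$$|\nu_s\psi_j-\nu_{s/2}\psi_j|>CL\|\psi_j\|\,s^{-(1-\beta-\rho')/2}\quad\text{for some }j\le b\ell.$$
Add to $E_n$ the set $A_n$ from Lemma 3, again with $\rho'$. Lemma 2 with $r=s^{\rho'}$ gives $\mathbf P^*(E_s)\le(\ell+1)e^{-s^{\rho'}}$. By (2), w.h.p.
$$\hat Z_s(E_s)\le Z_s\,e^{-s^{\rho'}/2}\quad\text{for all these }s.$$

Suppose also that $\Delta_s\le s^\rho$ for all these $s$. Every particle at stage $s$ then has weight at least $Z_se^{-s^\rho}/N$, which exceeds the last bound. So no particle lies in $E_s$.

Take any particle at stage $n$ and sum the increments along its ancestry. For $j\le b\ell$,
$$|\nu_n\psi_j-\nu_t\psi_j|\le n^{\gamma-a(1-\beta-\rho')/2+o(1)}.$$
On the event of Lemma 3, its ancestor at stage $t$ therefore gives the first $\lfloor b\ell\rfloor$ moments of $G$ to within a fixed negative power of $n$. By Lemma 1, the probability of this tends to zero.

For a horizon-free system it follows that, almost surely, $\Delta_s>s^\rho$ infinitely often. Letting $\rho\uparrow1-\beta$ gives (7). $\diamond$

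These bounds carry over to density estimation. Let $\hat p_s$ be the weighted average of the particles' predictive densities, and let $\mathcal R_s=\mathbf E\int f_G\log(f_G/\hat p_s)$ be its Kullback–Leibler risk.

**Corollary** *Suppose that the usual imputation rule, or its collapsed version, is used, and that resampling preserves the total weight. Under the hypotheses of Theorem 1,*
$$\sum_{s<n}\mathcal R_s\ge n^{(1-\beta)/(2-\beta)-o(1)}.$$
*For a horizon-free system as in Theorem 2, $\mathcal R_s$ is not $O(s^{-\beta-\delta})$ for any $\delta>0$.*

**Proof.** Here $\hat Z_n=\prod_{s<n}\hat p_s(X_{s+1})$. Put $Z_n^G=\prod_{i\le n}f_G(X_i)$. Then $\mathbf E\log(Z_n^G/\hat Z_n)=\sum_{s<n}\mathcal R_s$, while $\hat Z_n/Z_n^G$ and $Z_n/Z_n^G$ both have mean one. Hence
$$\mathbf E\max(\Delta_n,0)\le2+\sum_{s<n}\mathcal R_s,$$
and the first claim follows from Theorem 1.

If the second claim failed, Markov's inequality and the Borel–Cantelli lemma would give some $\rho<1-\beta$ with $\Delta_s\le s^\rho$ for all large powers of two. This contradicts Theorem 2. $\diamond$

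We now show that the exponent in (7) is attained. Put $\alpha=(1-\beta)/2$. Call the indices $\lceil k^{1/\alpha}\rceil$, $k\ge2$, *anchors*, and call the other indices *free*. The **anchored sampler** has one particle and proceeds as follows.

- A free index is imputed by the usual rule.
- At an anchor, a fair coin decides between the usual rule and a fresh draw from $G_0$. The weight is corrected for the proposal $q'=(q_s+G_0)/2$.
- Stage $s$ ends with $u_s$ updates of Algorithm A, each at a uniformly chosen free index. The $u_s$ are independent and geometric on $\{0,1,\dots\}$, with mean $s^\beta$.

By Chebyshev's inequality along powers of two, (1) holds almost surely for some finite $B$. So Theorem 2 applies, conditionally on the schedule.

The proof below uses a discrete form of the logarithmic potential from the analysis of EM and online mixture weights (Csiszár and Tusnády, 1984; Orseau, Lattimore and Legg, 2017). Its third step is a standard likelihood ratio argument (cf. Wong and Shen, 1995).

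**Theorem 3** *For each $\beta\in[0,1)$, the anchored sampler satisfies, almost surely,*
$$\max\Big\{\sum_{s<n}\log\frac{f_G(X_{s+1})}{\hat f_s(X_{s+1})},\ \log\frac{Z_n^G}{\hat Z_n},\ \Delta_n\Big\}\le O(n^{1-\beta}\log^4n).$$
*In particular, it attains equality in (7).*

**Proof.** Let $n$ be a power of two, and consider the stages $n/2\le s<n$. Generate the anchors' coins and fresh draws in advance. In Steps 2 to 4 we condition on these and on $G$.

*Step 1: approximation on the anchors.* We claim that almost surely, for large $n$, there is a distribution $\lambda$ on the fresh draws with index at most $n/2$ such that
$$|f_\lambda/f_G-1|\le1/n\quad\text{on }[-T,T].\tag{8}$$

Eventually there are $K\ge cn^\alpha$ such draws, for a constant $c>0$. Cover $[-L,L]$ by disjoint intervals $I$ of length $h=n^{-\alpha/2}$. The probability that $\xi_k$ falls in one that contains no draw is at most
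$$\sum_IG_0(I)e^{-KG_0(I)}\le(2L/h+1)/K.$$
By (3) and the Borel–Cantelli lemma, eventually every $\xi_k$ with $k\le L^2$ has a draw $z_k$ within distance $h$. All these points lie in $[-R,R]$, where $1\le R\le L^{o(1)}$.

Let $\bar G$ be $G$ restricted to its first $\lfloor L^2\rfloor$ atoms and renormalised. Let $G'$ be obtained from $\bar G$ by moving each $\xi_k$ to $z_k$. Put $m=\lceil70\ell\rceil$.

By (3), the points $\xi_1,\dots,\xi_m$ are separated by at least $e^{-Cm}(2R)^{-m}=n^{-o(1)}$. Hence $|z_k-z_l|\ge|\xi_k-\xi_l|/2$ for $k,l\le m$. By (3) again, the Lagrange basis polynomials $P_k$ for the nodes $z_1,\dots,z_m$ satisfy $|P_k'|\le n^{o(1)}$ on $[-R,R]$. Define
$$\lambda=G'+\sum_{k\le m}(\bar GP_k-G'P_k)\,\delta_{z_k}.$$
Each correction has size at most $hn^{o(1)}<w_k$. So $\lambda$ is a probability distribution, and it agrees with $\bar G$ on polynomials of degree less than $m$.

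For real $x$ and complex $|\theta|\le\sqrt L$, we have $|\varphi(x-\theta)|\le\sqrt n$. Cauchy's estimate for the Taylor remainder gives
$$|f_\lambda-f_{\bar G}|\le C\sqrt n\,(R/\sqrt L)^m\le n^{-34.5+o(1)}.$$
Also $|f_G-f_{\bar G}|\le Ce^{-L^2/C}$, and $f_G\ge n^{-33}$ on $[-T,T]$. This proves (8).

*Step 2: a potential.* For an atom $z$ of $\lambda$, let $n_z$ be the number of indices $i$ with $\theta_i=z$. Anchors are never updated, so $n_z\ge1$. Put
$$\Phi=\sum_z\lambda(z)\sum_{k=1}^{n_z-1}\frac1k.$$
Then $0\le\Phi\le1+L$, and imputation never decreases $\Phi$.

Consider a Gibbs step at stage $s$. Let $I_s$ be the set of free indices, let $s'=|I_s|$, and let $\hat f$ be the current predictive density.

The selected index $i$ has value $z$ with probability at most $(n_z-1)/s'$. Removing it then lowers $\Phi$ by $\lambda(z)/(n_z-1)$. So the expected loss is at most $1/s'$.

Let $n_z^-$ be the counts after removal. The index is reinserted at $z$ with probability at least $n_z^-\varphi(X_i-z)/((M+s)\hat f(X_i))$, and this raises $\Phi$ by $\lambda(z)/n_z^-$. The counts cancel. The expected change in $\Phi$ is therefore at least $g/s'$, where
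$$g=\frac1{M+s}\sum_{i\in I_s}\frac{f_\lambda(X_i)}{\hat f(X_i)}-1\ \ge-1.$$

Let $g_s$ be the value of $g$ at the end of stage $s$. The geometric law satisfies $\mathbf P(u_s>k)=s^\beta\,\mathbf P(u_s=k)$. Hence the expected sum of $g$ over the steps of stage $s$ is $s^\beta\mathbf Eg_s$, and
$$\sum_{n/2\le s<n}\frac{s^\beta}{s'}\,\mathbf Eg_s\le1+L.\tag{9}$$

*Step 3: Hellinger distance.* Put $d(f)=1-\int\sqrt{ff_G}$ and $d_s=d(\hat f_s)$. For a fixed density $f$, Markov's inequality applied to $\prod_{i\in I_s}\sqrt{f(X_i)/f_G(X_i)}$ gives
$$\mathbf P\Big(\sum_{i\in I_s}\log\frac{f_G(X_i)}{f(X_i)}<2s'd(f)-2y\Big)\le e^{-y}.$$

Every mixture $f_H$ is entire, and is bounded by $e^{2T^2}=n^{128}$ on the disc of radius $2T$. Truncate its Taylor series at degree $CL$ and round the coefficients. This shows that some set of $e^{CL^2}$ mixtures approximates every mixture to within $n^{-36}$ on $[-T,T]$.

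On this interval $\hat f_s\ge Mf_{G_0}/(M+s)\ge n^{-34}$. Replacing $\hat f_s$ by its approximant therefore changes its logarithm there by $O(n^{-2})$. By (4), it also changes $d_s$ by $O(n^{-2})$.

Take a union bound over the approximants and over $s$, and use (8). Except with probability $n^{-2}$,
$$\sum_{i\in I_s}\log\frac{f_\lambda(X_i)}{\hat f_s(X_i)}\ge2s'd_s-CL^2\quad\text{for all }n/2\le s<n.$$
Since $x\ge1+\log x$ and $s-s'\le n^\alpha$, we get $\mathbf Eg_s\ge\mathbf Ed_s-Cn^{\alpha-1}$. Now (9) gives
$$\sum_{n/2\le s<n}\mathbf Ed_s\le CLn^{1-\beta}.\tag{10}$$

*Step 4: logarithmic loss.* Let $v_s=\sqrt{\hat f_s(X_{s+1})/f_G(X_{s+1})}$. Given the past, $1-v_s$ has mean $d_s$ and second moment $2d_s$. Eventually all of $X_{1:n}$ lie in $[-T,T]$. Then $v_s\ge n^{-17}$, and so
$$-2\log v_s\le2(1-v_s)+CL(1-v_s)^2.$$
By (10) and Doob's inequality, the largest absolute partial sum of the right side over the block has mean at most $CL^2n^{1-\beta}$. By the Borel–Cantelli lemma along powers of two, it is eventually at most $L^4n^{1-\beta}$. Summing over blocks bounds the first quantity in the theorem.

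*Step 5: the weights.* The second quantity exceeds the first by the sum over anchors of $\log(dq'/dq_s)$. Such a term is negative if an existing value is chosen. If a new value $\theta$ is chosen, it is at most $CL+(X_{s+1}-\theta)^2/2$.

A new value has law $G_0$, or $G_0$ reweighted by $\varphi(X_{s+1}-\theta)$. The reweighting can only reduce the mean of $(X_{s+1}-\theta)^2$. So the positive parts of these terms have total mean at most $CLn^\alpha$ over the block. Their sum is therefore eventually at most $L^3n^\alpha$.

Finally, given $G$, the ratio $Z_n/Z_n^G$ is a nonnegative martingale and so is almost surely bounded. This gives the bound on $\Delta_n$. $\diamond$

**Remark.** By (2), almost surely $\hat Z_n\le n^2Z_n$ for large $n$. Letting $\beta\uparrow1$ in Theorem 3 then shows that the exact Bayes predictions have cumulative loss $\log(Z_n^G/Z_n)\le n^{o(1)}$. This agrees with the nearly parametric rates of Ghosal and van der Vaart (2001). The polynomial losses above are caused by the computation.

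## 4 Examples.

In each example the model is that of Section 2, and the number of particles is at most polynomial.

**(a) Sequential imputation without moves.** Here $\beta=0$. Theorem 1 covers the method of Liu (1996), its collapsed version, resampling triggered by effective sample size, and the filter of Fearnhead (2004). Although $\hat Z_n$ is unbiased, for each $\varepsilon>0$ we have w.h.p.
$$\hat Z_n/Z_n\le\exp(-n^{1/2-\varepsilon}).$$

**(b) Particle learning.** The filter of Carvalho et al. (2010) uses the collapsed rule and resamples at every stage. It stores only sufficient statistics, but histories can be recorded without affecting it. By the Corollary, the risk of a horizon-free run is not $O(n^{-\delta})$ for any $\delta>0$. This holds even with $n^{100}$ particles at sample size $n$.

**(c) Resample-move.** Suppose that, at each power of two $s$, we resample and then apply $\lceil s^\beta\rceil$ sweeps of Algorithm A, Algorithm B, or the collapsed sampler. The risk is not $O(n^{-\beta-\delta})$ for any $\delta>0$. So a fixed or polylogarithmic number of sweeps per doubling gives no polynomial rate. Risk $n^{-1+o(1)}$ is out of reach for any such schedule using $O(n^{2-\varepsilon})$ updates per particle.

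## 5 Final remarks.

For horizon-free systems that resample at doubling times, in the model of Section 2, Theorems 2 and 3 show that the smallest possible value of the upper limit in (7) is exactly $1-\beta$. As data accumulate, early allocations must keep being revised. Gibbs steps make these revisions, and selection among polynomially many particles cannot replace them.

Two questions of sharpness remain. We have not shown that the unmodified hybrid, without anchors, attains the exponent $1-\beta$. Nor have we shown that the exponent in Theorem 1 is best possible for systems tuned to one sample size. The $o(1)$ terms decay slowly, so the results give no numerical guidance for small samples.

The lower bounds do not cover split–merge moves, other moves outside the definition in Section 2, or move schedules chosen from the particles themselves. Lemma 1 is also specific to univariate normal location mixtures, and other kernels may have other exponents.

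## References

[1] Carroll, R.J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.* **83**, 1184–1186.

[2] Carvalho, C.M., Lopes, H.F., Polson, N.G. and Taddy, M.A. (2010). Particle learning for general mixtures. *Bayesian Anal.* **5**, 709–740.

[3] Chopin, N., Iacobucci, A., Marin, J.-M., Mengersen, K.L., Robert, C.P., Ryder, R. and Schäfer, C. (2010). On particle learning. arXiv:1006.0554.

[4] Csiszár, I. and Tusnády, G. (1984). Information geometry and alternating minimization procedures. *Statist. Decisions*, Suppl. **1**, 205–237.

[5] Escobar, M.D. (1994). Estimating normal means with a Dirichlet process prior. *J. Amer. Statist. Assoc.* **89**, 268–277.

[6] Fearnhead, P. (2004). Particle filters for mixture models with an unknown number of components. *Statist. Comput.* **14**, 11–21.

[7] Ghosal, S. and van der Vaart, A.W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29**, 1233–1263.

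[8] Gilks, W.R. and Berzuini, C. (2001). Following a moving target: Monte Carlo inference for dynamic Bayesian models. *J. Roy. Statist. Soc. Ser. B* **63**, 127–146.

[9] Golowich, N., Chen, F., Rohatgi, D., Singhal, R., Domingo-Enrich, C., Foster, D.J. and Krishnamurthy, A. (2026). Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887.

[10] Kong, A., Liu, J.S. and Wong, W.H. (1994). Sequential imputations and Bayesian missing data problems. *J. Amer. Statist. Assoc.* **89**, 278–288.

[11] Le Fay, Y., Chopin, N. and Vihola, M. (2026). On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352.

[12] Liu, J.S. (1996). Nonparametric hierarchical Bayes via sequential imputations. *Ann. Statist.* **24**, 911–930.

[13] Lyons, T.J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* **157–158**, 249–271.

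[14] MacEachern, S.N. (1994). Estimating normal means with a conjugate style Dirichlet process prior. *Comm. Statist. Simulation Comput.* **23**, 727–741.

[15] MacEachern, S.N., Clyde, M. and Liu, J.S. (1999). Sequential importance sampling for nonparametric Bayes models: the next generation. *Canadian J. Statist.* **27**, 251–267.

[16] Orseau, L., Lattimore, T. and Legg, S. (2017). Soft-Bayes: Prod for mixtures of experts with log-loss. *Proc. Mach. Learn. Res.* **76**, 372–399.

[17] Petrone, S., Roberts, G.O. and Rosenthal, J.S. (1998). A note on convergence rates of Gibbs sampling for nonparametric mixtures. Technical Report No. 9809.

[18] Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* **4**, 639–650.

[19] Watanabe, H., Choudhury, C.F. and Hess, S. (2026). Online Bayesian inference for a Dirichlet process mixture of binary logit models. arXiv:2611.06266.

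[20] Wong, W.H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* **23**, 339–362.

[21] Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48**, 1981–2007.
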